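# Linear Pendulum Balance Reduces to Prediction up to a Universal Constant, for Every Planned Contact Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the sensors and actuators of a legged robot must be for some controller to keep it balanced. We use the linear pendulum model, with a contact sequence known in advance, centrally symmetric support polygons, and linear sensors with arbitrary additive errors. Balance requires that the next capture point can be predicted to within the capture region, and the actuation error to within the support polygon. We prove that errors 25 times smaller always suffice, using a linear feedback of the estimate with scheduled gains. This constant is independent of the polygons, of their changes over time, of the sampling periods and of the uncertainty model. The result holds with constant $(2d+1)^2$ for linear time-varying systems with $d$ unstable modes and box-constrained inputs. Periodic systems admit gains of the same period, and with this requirement the constant is optimal over that class of systems. Even unrestricted nonlinear controllers can need a factor arbitrarily close to $2d+1$.

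## I. Introduction

A legged robot balances by moving its Center of Pressure (CoP) inside a small support polygon. Errors of sensing and actuation use up part of this polygon. A designer therefore needs to know which errors can be tolerated, preferably before choosing a controller.

Villa, Englsberger and Wieber [1] raised this question and answered it for a constant linear feedback along one horizontal axis. With equal bounds on the estimation and model errors, their best Capture Point (CP) gain produces a CoP error nine times as large, for all sampling periods up to a threshold. Two issues remain. A bound for one control law does not say what the hardware could achieve with another. And during locomotion the polygon grows, shrinks, turns and may collapse to a segment, so that corrections have to be distributed over directions and over future contacts.

For a known state, capturability [2] describes which errors can be recovered, and it has been extended to changing contacts [3]. Kim, Kim and Park [4] give the exact effect of latency on holding a push in place, and measure the noise tolerance of a fixed controller. Frequency-domain limits on linear balance control are discussed in [5]. With imperfect information, exact solutions exist in terms of the set of states consistent with the measurements [6], [7], but they require solving a game on such sets. For signals of bounded energy, simple exact criteria are classical: the coupling condition of $H_\infty$ control [8] and Arveson's distance formula [9]. A support polygon, however, bounds the peak of the input.

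We prove a criterion for peak bounds. The smallest fraction of the support polygons that any controller can guarantee to stay within equals a pure estimation error, up to a factor depending only on the number of unstable modes. To our knowledge, no such bound was known for time-varying systems. For one mode the factor is nine, so the number found in [1] remains a valid bound for irregular sampling and changing supports, once errors are measured on the right scale.

For time-invariant systems with one input, the feedback bound can be obtained from the comparison of peak and RMS gains by Boyd and Doyle [10]. Arbitrary time variation needs two further ingredients: a version of their inequality for matrices without shift invariance, and a fixed-point choice of weights that spreads the effort over all inputs.

Section II introduces the model. Section III states the feedback bound and proves it on average over the inputs, and Section IV completes the proof. Section V compares this feedback with all controllers. Lower bounds are given in Section VI, and conclusions in Section VII.

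## II. Walking Model

Let $\xi_k$ and $p_k$ be the deviations of the CP and of the CoP from a reference motion at sample $k$. With pendulum frequency $\omega$ and sampling periods $\tau_k$, the dynamics is

$$\xi_{k+1}=A_k\xi_k-B_kp_k+w_k,\qquad p_k=q_k+n_k, \tag{1}$$

where $A_k=e^{\omega\tau_k}I$ and $B_k=A_k-I$. Here $q_k$ is the command, $n_k$ the actuation error and $w_k$ the effect of pushes. The center of mass follows the CP through a stable filter, and we impose no separate constraint on it.

The support polygon, taken relative to the reference CoP, is denoted by $P_k$. We assume that $P_k=-P_k$, allowing segments. Every such polygon is a zonotope:

$$P_k=G_k[-1,1]^{m_k}. \tag{2}$$

We work with (1) and (2) in general form: $\xi_k\in\mathbb R^d$, the $A_k$ are any invertible matrices, and $B_k$, $G_k$ are arbitrary. All are known in advance. The robot has $d=2$. Adjusting a footstep at a prescribed sample, within a symmetric polygon, shifts the remaining reference and simply adds columns to $B_k$.

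Let $\Phi_k=A_{k-1}\cdots A_0$, with $\Phi_0=I$, and let $U_k=\Phi_{k+1}^{-1}B_kP_k$. We express instability by assuming that $\sum_k\operatorname{diam}U_k$ and $\sum_k\Phi_{k+1}^{-1}w_k$ converge. This holds for the robot when the polygons, the forces and the step rate are bounded. The *capture region* is the Minkowski sum

$$C_k=\Phi_k\bigoplus_{j\ge k}U_j,\qquad\text{so that}\qquad A_kC_k=B_kP_k\oplus C_{k+1}. \tag{3}$$

Without step adjustments, it is the exponentially weighted average of the future support polygons.

Pushes can be absorbed in the state. The *effective CP*

$$z_k=\xi_k+\Phi_k\sum_{j\ge k}\Phi_{j+1}^{-1}w_j$$

satisfies

$$z_{k+1}=A_kz_k-B_kp_k. \tag{4}$$

Ignorance of future pushes thus becomes part of the estimation error.

We say that a motion is *balanced with load $\gamma$* if $p_k\in\gamma P_k$ for all $k$ and $\Phi_k^{-1}\xi_k\to0$. By summing (4), this is equivalent to

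$$p_k\in\gamma P_k\quad\text{and}\quad z_k\in\gamma C_k\qquad\text{for all }k. \tag{5}$$

For the robot, it means that the CoP stays in the scaled polygons and the CP error stays bounded. Physical feasibility requires $\gamma\le1$.

## III. From Uncertainties to Tracking Error

Consider a feedback $q_k=K_k\hat z_k$ of an estimate $\hat z_k$. This estimate predicts the next state with an error

$$e_k=A_k\hat z_k-B_kq_k-z_{k+1}=A_k(\hat z_k-z_k)+B_kn_k. \tag{6}$$

We say that the uncertainty has size $\varepsilon$ if

$$z_0\in\varepsilon C_0,\qquad n_k\in\varepsilon P_k,\qquad e_k\in\varepsilon C_{k+1}\qquad\text{for all }k. \tag{7}$$

Nothing else is assumed about these errors. Once the gains are fixed, the data $(z_0,n,e)$ determine the motion.

**Theorem 1.** *Let $\Gamma=(2d+1)^2$. For every system of Section II there are gains $K_k$, depending only on the sequence $(A_j,B_j,P_j)$, such that every motion satisfying (7) is balanced with load $\Gamma\varepsilon$. If this sequence is periodic, the gains can be chosen with the same period.*

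By homogeneity we take $\varepsilon=1$. We also take $P_k=[-1,1]^{m_k}$. For this, replace $B_k$ by $B_kG_k$, choose a preimage of $n_k$ in the cube, and multiply the resulting gain by $G_k$.

We first treat a finite horizon $N$, deleting all inputs from sample $N$ on and defining $C_k$ accordingly. In particular, $C_N=\{0\}$. Number the scalar inputs $s=1,\dots,M$ in chronological order, and give them weights $\lambda_s>0$.

At sample $k$, the feedback computes the input sequence that brings $\hat z_k$ to zero with minimum energy $\sum_s\lambda_sp_s^2$, and commands its first block:

$$K_k=\Lambda_k^{-1}D_{kk}^{\top}Q_k^{+},\qquad Q_k=\sum_{k\le j<N}D_{kj}\Lambda_j^{-1}D_{kj}^{\top}. \tag{8}$$

Here $D_{kj}=\Phi_k\Phi_{j+1}^{-1}B_j$, the diagonal matrix $\Lambda_j$ holds the weights of sample $j$, and $^+$ denotes the pseudoinverse. Let $\ell_s(\lambda)$ be the largest absolute value of input $s$ over all data satisfying (7). We will show that, for all weights,

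$$\sum_s\lambda_s\ell_s(\lambda)\le\Gamma\sum_s\lambda_s. \tag{9}$$

For the rest of this section, replace $z_k$ by $\Phi_k^{-1}z_k$, so that $A_k=I$. Write $g_s=\sqrt{\lambda_s}$, and represent an input sequence $p$ by the vector $u\in\mathbb R^M$ with entries $u_s=g_sp_s$. Energy becomes the squared Euclidean norm, and the input constraints become $|u|\le g$, entrywise. Define $\mathcal Bu=\sum_kB_kp_k$. Let $H_k$ be the space of vectors vanishing before sample $k$, and set

$$\mathcal N_k=H_k\cap\ker\mathcal B,\qquad\mathcal N_{-1}=\mathbb R^M.$$

Let $\Pi_k$ be the orthogonal projector onto $\mathcal N_k\cap\mathcal N_{k+1}^\perp$. These projectors, for $-1\le k<N$, sum to the identity.

By induction, $z_k\in\mathcal BH_k$. Indeed, if this holds at $k$, then $\hat z_k=z_k+e_k-B_kn_k$ lies in $\mathcal BH_k$. The minimum-energy plan therefore exists, and

$$z_{k+1}=(\hat z_k-B_kq_k)-e_k\in\mathcal BH_{k+1}.$$

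Hence $z_N=0$. If $u$ represents the inputs actually applied and $u_{\ge k}$ is its projection on $H_k$, this gives

$$z_k=\mathcal Bu_{\ge k}. \tag{10}$$

By (7), there is a vector $v^k\in H_k$ with $|v^k|\le g$ whose block $k$ represents $n_k$ and whose later blocks are mapped by $\mathcal B$ to $-e_k$. Then $\hat z_k=\mathcal B(u_{\ge k}-v^k)$.

Let $u^*\in H_k$ be the plan computed at sample $k$. It is orthogonal to $\mathcal N_k$, since it has minimum norm. The vector $u_{\ge k}-v^k-u^*$ belongs to $\ker\mathcal B$, and its block $k$ vanishes because $p_k=q_k+n_k$. It therefore belongs to $\mathcal N_{k+1}$, and applying $\Pi_k$ gives $\Pi_ku=\Pi_kv^k$.

Similarly, $z_0=\mathcal Bv^{-1}$ for some $|v^{-1}|\le g$, and $\Pi_{-1}u=\Pi_{-1}v^{-1}$. We obtain an exact expression of the closed loop:

$$u=\sum_{k=-1}^{N-1}\Pi_kv^k. \tag{11}$$

We now refine this decomposition to single inputs, as in the theory of time-varying lossless systems [11]. Let $\mathcal N'_t$ be the space of vectors of $\ker\mathcal B$ that vanish at all indices $s<t$. For $1\le t\le M$, the space $\mathcal N'_t\cap(\mathcal N'_{t+1})^\perp$ has dimension at most one. Let $\kappa^t$ be a unit vector in it, or zero if there is none. For $1-d\le t\le0$, take for $\kappa^t$ an orthonormal basis of $(\ker\mathcal B)^\perp$, completed with zero vectors.

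Let $O$ be the matrix with columns $\kappa^t$. Each $\Pi_k$ is a sum of terms $\kappa^t(\kappa^t)^\top$, and each $t$ is used once. So (11) implies

$$|u|\le|O|\,|O|^\top g, \tag{12}$$

where absolute values are entrywise.

The matrix $O$ has spectral norm at most one, and $O_{st}=0$ for $s<t$. Moreover, $\kappa^t$ is orthogonal to $\mathcal N'_{r+1}$ whenever $t\le r$. Its restriction to the indices $s>r$ therefore lies in the row space of the corresponding columns of $\mathcal B$, which has dimension at most $d$. The following lemma, proved in the Appendix, thus applies.

**Lemma 1.** *Let $O$ be a finite matrix with integer row and column indices, with $\|O\|_2\le1$ and $O_{st}=0$ for $s<t$. If every block $(O_{st})_{s>r\ge t}$ has rank at most $d$, then $\big\||O|\big\|_2\le2d+1$.*

By (12), $g_s\ell_s\le(|O||O|^\top g)_s$. Hence

$$\sum_s\lambda_s\ell_s\le\big\||O|^\top g\big\|_2^2\le(2d+1)^2\|g\|_2^2,$$

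which is (9).

## IV. Choice of Gains and Sampling Periods

Inequality (9) only bounds an average, and equal weights do not bound the peak. For instance, take $d=1$ and $A_k=1$, with one input of coefficient $1$ followed by $m$ inputs of coefficient $m^{-1/2}$. The state $1+\sqrt m$ belongs to $C_0$, but the first command is $(1+\sqrt m)/2$. The weights have to be adapted to the contact sequence.

**Lemma 2.** *Let $\ell_1,\dots,\ell_M$ be nonnegative lower semicontinuous functions of $\lambda\in(0,\infty)^M$ satisfying (9). For every $\Gamma'>\Gamma$, there is a $\lambda$ with $\ell_s(\lambda)\le\Gamma'$ for all $s$.*

*Proof.* Choose $\delta>0$ with $\Gamma(1+M\delta)=\Gamma'$. In the probability simplex, consider the closed sets

$$F_s=\{\mu:\ \ell_s(\mu+\delta\mathbf 1)\le\Gamma'\}.$$

By (9), $\sum_s\mu_s\ell_s(\mu+\delta\mathbf 1)\le\Gamma'$. So every $\mu$ belongs to some $F_s$ with $\mu_s>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [12] states that closed sets with this property have a common point. ∎

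The range of $Q_k$ is the span of $C_k$, whatever the weights. The gains (8) and the loads $\ell_s$ are therefore continuous in $\lambda$. Lemma 2 and (10) then give, for each horizon $N$, gains $K_k^N$ that ensure (5) with $\gamma=\Gamma+1/N$.

We now let $N\to\infty$. The truncated regions $C_k^N$ increase and converge to $C_k$, and their span is eventually constant. The gain $K_k^N$ vanishes on the orthogonal complement of this span. With zero data before sample $k$, we have $\hat z_k=A_k^{-1}(e_k-B_kn_k)$, which can be any point of $C_k^N$. Consequently,

$$K_k^NC_k^N\subseteq(\Gamma+2)[-1,1]^{m_k}. \tag{13}$$

For each $k$ the gains are thus bounded in $N$, and a diagonal subsequence converges.

Any data satisfying (7) up to sample $k$ are a limit of admissible data for the truncated problems. Since $p_k$ and $z_k$ depend continuously on these data and on $K_0,\dots,K_k$, the limit gains ensure (5) with $\gamma=\Gamma$. This proves Theorem 1, except for the periodic statement, which is proved in the Appendix.

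The sampling periods enter the hypothesis (7) through the prediction error. This dependence can be made explicit.

**Corollary 1.** *Suppose that $A_kC_k\subseteq\beta C_{k+1}$ for all $k$, with $\beta\ge1$. If $z_0\in\varepsilon C_0$, $\hat z_k-z_k\in\varepsilon C_k$ and $n_k\in\varepsilon P_k$, the gains of Theorem 1 balance the system with load $(2\beta-1)\Gamma\varepsilon$.*

*Proof.* Comparing support functions in (3) gives $B_kP_k\subseteq(\beta-1)C_{k+1}$. By (6), $e_k\in(2\beta-1)\varepsilon C_{k+1}$. ∎

If the actuation error is unpredictable within $\varepsilon P_k$, no controller achieves a load below $\varepsilon$ at any rate. Under these error bounds, sampling faster than needed for $\beta=2$ can therefore gain only a bounded factor, on every gait. For a fixed polygon, $\beta=2$ corresponds to $\tau=\omega^{-1}\ln2$, the threshold of [1].

Along one axis with a fixed support, equal weights and an infinite horizon, (8) gives the gain $1+e^{-\omega\tau}$. As $\tau\to0$, we recover the gain $2$ of [1] together with its factor $9$.

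## V. Comparison with All Controllers

A *scenario* specifies the initial state, the pushes, the actuation errors and the sensor errors. We allow an arbitrary set of scenarios, which need not be convex or independent over time.

A superscript $0$ denotes the value of a signal when all commands are zero. We assume that the measurement available at sample $k$ has the form

$$y_k=y_k^0+h_k(q_0,\dots,q_{k-1}), \tag{14}$$

with known functions $h_k$. This covers linear sensors of positions, velocities or forces, with additive errors, their own linear dynamics, and known rates and delays.

A *controller* is any sequence of maps $(y_0,\dots,y_k)\mapsto q_k$. Let $\gamma^*$ be the infimum of the loads with which some controller balances all scenarios.

Let $\eta$ be the infimum of the $\varepsilon$ for which there are functions $\hat n_k$ and $\pi_k$ of $(y_0^0,\dots,y_k^0)$ such that, in all scenarios and for all $k$,

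$$z_0\in\varepsilon C_0,\qquad n_k-\hat n_k\in\varepsilon P_k,\qquad\pi_k-z_{k+1}^0\in\varepsilon C_{k+1}. \tag{15}$$

This is an estimation problem without any control. Each sample and each measurement record can be treated separately, by enclosing the consistent values in a translated multiple of $P_k$ or $C_{k+1}$.

**Theorem 2.** *For every system of Section II, every set of scenarios and all sensors of the form (14),*

$$\eta\le\gamma^*\le(2d+1)^2\,\eta.$$

*In particular, the robot cannot be guaranteed to balance if $\eta>1$, and it can if $\eta<1/25$.*

*Proof.* The difference $x_k=z_k-z_k^0$ depends only on the commands: $x_0=0$ and $x_{k+1}=A_kx_k-B_kq_k$.

Suppose that a controller achieves the load $\gamma$. By (14) and induction, $q_k$ is a function of $(y_0^0,\dots,y_k^0)$. Take $\hat n_k=-q_k$ and $\pi_k=-x_{k+1}$. The errors in (15) are then $p_k$ and $-z_{k+1}$, so (5) gives $\eta\le\gamma$.

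Conversely, suppose that (15) holds. A controller can recover $y_k^0$ from (14) and apply

$$\hat z_k=x_k+A_k^{-1}(\pi_k+B_k\hat n_k),\qquad q_k=K_k\hat z_k-\hat n_k.$$

This is the loop of Section III, with actuation error $n_k-\hat n_k$ and prediction error $\pi_k-z_{k+1}^0$. Theorem 1 gives $\gamma^*\le\Gamma\varepsilon$. ∎

Dropping the symmetry of the polygons costs at most another factor two. If $P_k$ is any convex polygon with the reference CoP at its centroid, then $-P_k\subseteq2P_k$. The symmetric polygon $P'_k=P_k\cap(-P_k)$ thus satisfies $P'_k\subseteq P_k\subseteq2P'_k$. With $\eta'$ computed from the $P'_k$, we get $\eta'/2\le\gamma^*\le25\eta'$.

For simple geometries, a nonlinear controller does much better. The next statement has no actuation error. It also applies when the bound is placed on the command, with $n_k$ counted as a push.

**Theorem 3.** *In the setting of Theorem 2, suppose that $n_k=0$.*

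*(a) If all the $U_k$ are boxes, possibly degenerate, in one common basis, then $\gamma^*=\eta$.*

*(b) If $d=2$ and all the $U_k$ are multiples of one polygon, then $\gamma^*\le\frac43\eta$.*

*Proof.* Balance with load $\gamma$ amounts to choosing, causally, increments in $\gamma U_k$ whose sum is $z_0$. Fix $\varepsilon>\eta$ and a linear form $f$, and set

$$c_k=\varepsilon\sum_{j\ge k}\max_{U_j}f.$$

Since $z_{k+1}^0=\Phi_{k+1}z_0$, the predictor provides at sample $k$ an interval $J_k$ of half-length $c_{k+1}$ containing $f(z_0)$.

Start from $I_0=[-c_0,c_0]$. Obtain $I_{k+1}$ by translating $J_k$ as little as possible to fit inside $I_k$. Then $I_{k+1}\supseteq I_k\cap J_k$, so all these intervals contain $f(z_0)$. Their centers converge to $f(z_0)$, and move at sample $k$ by at most $c_k-c_{k+1}=\varepsilon\max_{U_k}f$. Doing this for each coordinate proves (a).

For (b), we use a standard device from the extension of Lipschitz maps. A segment is covered by (a), so write the polygon as $\{x:\|Ex\|_\infty\le1\}$ with $E$ injective. Every two-dimensional subspace of a real space $\ell_\infty^m$ is the range of a projection of norm at most $4/3$ [13]. Hence there is a matrix $R$ with $RE=I$ and $\|ER\|_\infty\le4/3$. Apply the interval rule to each row of $E$, and multiply the vector of increments by $R$. The results lie in $\frac43\varepsilon U_k$ and sum to $REz_0=z_0$. ∎

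For example, consider a quadruped trotting on fixed footholds. It alternates between two diagonal segments of half-length $L$, each held for a time $T$, with the reference CoP at their middle. Case (a) applies in the basis of the two diagonals. Along a diagonal, the capture region is narrowest when that diagonal lifts off, with half-width $L/(1+e^{\omega T})$. This is the exact threshold for a constant bound on the prediction error along that diagonal, for any sensors of the form (14).

## VI. Lower Bounds

Both lower bounds use one time-invariant system with widely separated modes. For small $\delta>0$ and $i=1,\dots,d$, let $r_i=\delta^i$ and $a_i=1/(1-r_i)$, and consider

$$\xi^i_{k+1}=a_i\xi^i_k-(a_i-1)(p_k+w^i_k),\qquad P_k=[-1,1]. \tag{16}$$

Its capture region $C$ consists of the vectors with coordinates $\sum_{j\ge0}r_i(1-r_i)^jp_j$, where $|p_j|\le1$. As $\delta\to0$, the weights of coordinate $i$ concentrate on the window $\delta^{1/2-i}\le j<\delta^{-1/2-i}$. These windows are disjoint, so

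$$(1-o(1))[-1,1]^d\subseteq C\subseteq[-1,1]^d. \tag{17}$$

**Theorem 4.** *Fix $d\ge1$.*

*(a) If $\gamma<(2d+1)^2$ and $\delta$ is small enough, no constant gain balances (16) with load $\gamma$ for all uncertainties of size $1$. The constant in the periodic statement of Theorem 1 is therefore optimal.*

*(b) Let $\xi_0=0$ and $y_k=\xi_k$, and let $n_k$ and $w_k^i$ be arbitrary in $[-1,1]$. Then $\eta\le1+o(1)$ and $\gamma^*\ge2d+1-o(1)$ as $\delta\to0$.*

*Proof of (a).* Suppose that gains $K=(f_1,\dots,f_d)$ achieve a fixed load $\gamma$ along a sequence $\delta\to0$. By (6), $p_k=Kz_k+v_k$, where

$$v_k=(1-KA^{-1}B)n_k+KA^{-1}e_k$$

ranges freely over an interval $[-\rho,\rho]$. Taking $z_0=0$ shows that $\rho\le\gamma$. By (17) the gains are then bounded. We pass to a subsequence on which they converge, so that $\rho\to1+\sum_i|f_i|$.

The transfer function $S(\zeta)=1+\sum_{j\ge1}S_j\zeta^{-j}$ from $v$ to $p$ satisfies

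$$\frac1{S(\zeta)}=1+\sum_i\frac{f_i(a_i-1)}{\zeta-a_i}=\frac{\det(\zeta I-A+BK)}{\prod_i(\zeta-a_i)}.$$

The worst choice of $v$ gives $\gamma\ge\rho\,(1+\sum_{j\ge1}|S_j|)$. The state stays bounded for all $z_0\in C$, so the determinant is positive for $\zeta>1$.

The points $\zeta_i=1+\delta^{i+1/2}$, for $i=0,\dots,d$, interlace the $a_i$. Hence $S(\zeta_i)$ has sign $(-1)^i$. These values are bounded by $\gamma/\rho$, and

$$1/S(\zeta_i)\to c_i=1-\sum_{j\le i}f_j.$$

So the $c_i$ are nonzero and alternate in sign, and $|f_i|=|c_{i-1}|+|c_i|$ in the limit.

Each function $\zeta^{-j}$ is monotone with values in $[0,1]$ for $\zeta>1$. Thus $\sum_{j\ge1}|S_j|\ge\sum_{i=1}^d|S(\zeta_i)-S(\zeta_{i-1})|$, and in the limit

$$\gamma\ge\Big(1+\sum_{i=1}^d\big(|c_{i-1}|+|c_i|\big)\Big)\Big(1+\sum_{i=1}^d\big(|c_{i-1}|^{-1}+|c_i|^{-1}\big)\Big).$$

By the Cauchy–Schwarz inequality, this is at least $(2d+1)^2$. ∎

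*Proof of (b).* Take $\hat n_k=0$ and $\pi_k=A\xi_k^0$. The coordinates of $z_0$ and of the prediction errors are at most $1+2(a_1-1)$ in absolute value. So $\eta\le1+o(1)$ by (17).

Suppose that a controller achieves the load $\gamma$. In every scenario,

$$\xi_k^i=\sum_{j\ge0}r_i(1-r_i)^j(p_{k+j}+w^i_{k+j}),\qquad|\xi^i_k|\le\gamma+1. \tag{18}$$

Define $\alpha_0=\gamma-2$ and $b_0=0$, and for $i\ge1$,

$$\alpha_i=\alpha_{i-1}+r_ib_{i-1}-2,\qquad b_i=2(\gamma+1)/r_i.$$

We claim that

$$\sum_{0\le j<L}p_{k+j}\le\alpha_iL+b_i\qquad\text{for all }L \tag{19}$$

whenever, from sample $k$ on, $n=-1$ in the case $i=0$, or $w^i=1$ in the case $i\ge1$.

For $i=0$, the command is chosen while $n_k=1$ is still possible. So $q_k\le\gamma-1$ always holds, which gives (19).

Assume the claim for $i-1$. Any past can be continued with the disturbance of that claim together with $w^i=-1$. Summation by parts in (18) then gives

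$$\xi_k^i\le\alpha_{i-1}+r_ib_{i-1}-1=\alpha_i+1. \tag{20}$$

Since $\xi_k$ depends only on the past, (20) holds in every scenario and at every sample. When $w_k^i=1$, the dynamics reads

$$p_k=\xi^i_{k+1}-1+(\xi_k^i-\xi^i_{k+1})/r_i.$$

Summing this and using (18) and (20) proves the claim for $i$.

Finally, (20) with $i=d$ and $\xi_0=0$ yields

$$0\le\gamma-(2d+1)+2(d-1)(\gamma+1)\delta.\qquad∎$$

For $d=2$, example (b) is a contact sequence of the robot model. Multiply $\xi_k^1$ by $\frac{a_2-1}{a_1-1}(a_2/a_1)^k$, which changes neither $\eta$ nor $\gamma^*$. The system becomes (1) with $e^{\omega\tau}=a_2$, supported on the pivoting segment with ends $\pm\big((a_2/a_1)^{k+1},1\big)$. The factor 25 in Theorem 2 therefore cannot be replaced by any number below 5 for legged robots.

## VII. Discussion and Conclusion

Within the linear pendulum model and for a planned contact sequence, hardware can be assessed up to a universal factor without designing a controller. The relevant quantities are the actuation error relative to the support polygon, and the CP prediction error relative to the capture region. Sensor noise, bias, latency and sampling rate all act through these two quantities. A linear feedback of the estimate, with gains depending only on the planned contacts and sampling times, comes within the same factor of every nonlinear controller.

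The factor 25 is a worst case over all contact sequences, and Theorem 3 shows that particular gaits can be much more favorable. We have proved optimality of $(2d+1)^2$ only for gains that share the period of the system. For unrestricted controllers, the best constant lies between $2d+1$ and $(2d+1)^2$, and its value is open. The weights come from a fixed-point argument, which does not provide an efficient algorithm.

The analysis includes adjustments of step location. It does not include online changes of step timing, kinematic limits on the center of mass, or active use of angular momentum, and it has not been tested on hardware.

## Appendix

### A. Proof of Lemma 1

The bound of [10] rests on comparing sums along diagonals of a Hankel matrix with its singular values. We replace these diagonals by staircases adapted to the test vectors.

Let $g$ and $f$ be unit vectors with positive entries. By continuity, it suffices to bound $g^\top|O|f$ for such vectors. The diagonal of $O$ contributes at most $1$.

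Divide $(0,1)$ into consecutive open intervals $I_s$ of lengths $g_s^2$, in increasing order of $s$. Divide it likewise into intervals $J_t$ of lengths $f_t^2$. For $c\in(0,2)$, define

$$X_{st}(c)=\frac{\operatorname{length}\big(I_s\cap(c-J_t)\big)}{g_sf_t},\qquad\text{so that}\qquad\int_0^2X_{st}(c)\,dc=g_sf_t.$$

Given vectors $\alpha$ and $\beta$, let $\tilde\alpha$ equal $|\alpha_s|/g_s$ on $I_s$, let $\tilde\beta$ equal $|\beta_t|/f_t$ on $J_t$, and let both vanish elsewhere. The Cauchy–Schwarz inequality gives

$$\sum_{s,t}X_{st}(c)|\alpha_s||\beta_t|=\int\tilde\alpha(x)\tilde\beta(c-x)\,dx\le\|\alpha\|_2\|\beta\|_2. \tag{21}$$

Fix $c$, and consider two positions $(s,t)$ and $(s',t')$, strictly below the diagonal, at which $X(c)$ is positive. If $s\le t'$, then $t<s\le t'<s'$. The intervals $I_s+J_t$ and $I_{s'}+J_{t'}$ would then be disjoint, although both contain $c$. So $s>t'$ for all such pairs, and all these positions lie in a single block $\{s>r\ge t\}$.

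This block of $O$ has rank at most $d$ and norm at most one. By its singular value decomposition, it is a sum of at most $d$ matrices $\alpha\beta^\top$ with $\|\alpha\|_2\|\beta\|_2\le1$. Then (21) gives

$$\sum_{s>t}X_{st}(c)|O_{st}|\le d.$$

Integrating over $c\in(0,2)$ yields $\sum_{s>t}g_s|O_{st}|f_t\le2d$. ∎

### B. Periodic gains

Let the system be periodic, and choose the $G_k$ and the weights with the same period. In this part, $s$ ranges over the scalar inputs of one period.

As the horizon grows, $Q_k$ converges and its range is eventually the span of $C_k$. The gains (8) therefore converge to periodic gains $K_k(\lambda)$, which are continuous in $\lambda$. Let $\ell^N_{i,s}$ be the load of input $s$ in period $i\ge0$, for a horizon of $N$ periods. It converges as $N\to\infty$ to the corresponding load $\ell^\infty_{i,s}$ of the periodic gains, which is also continuous in $\lambda$.

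For any gains and any horizon, every point $z\in C_k$ can be reached at sample $k$ with admissible data. Indeed, take $z_0=\Phi_k^{-1}z\in C_0$ and $n_j=0$, $\hat z_j=0$ for $j<k$. Then $e_j=-z_{j+1}\in C_{j+1}$. Using this to restart the problem after $j$ periods gives

$$\ell^N_{i+j,s}\ge\ell^{N-j}_{i,s}.$$

In particular, $\ell^\infty_{i,s}$ is nondecreasing in $i$. For fixed $i$, inequality (9) now implies

$$\frac1N\sum_{j=0}^{N-1-i}\sum_s\lambda_s\ell^{N-j}_{i,s}\le\Gamma\sum_s\lambda_s.$$

Let $N\to\infty$, and then $i\to\infty$. The lower semicontinuous functions $\sup_i\ell^\infty_{i,s}$ satisfy (9). By Lemma 2, for every $\Gamma'>\Gamma$ there are periodic gains $K_k(\lambda)$ that keep all inputs bounded by $\Gamma'$.

These gains also bound the state. As in Section III, $z_k$ lies in the span of $C_k$. Continue the data with $n_j=e_j=0$ for $j\ge k$. Since the tail of a minimum-energy plan has minimum energy, the feedback follows the plan computed at sample $k$. Therefore $z_k=\sum_{j\ge k}D_{kj}p_j\in\Gamma'C_k$.

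Finally, the gains remain bounded as $\Gamma'\to\Gamma$, by the argument leading to (13). A convergent subsequence gives periodic gains ensuring (5) with $\gamma=\Gamma$. ∎

## References

[1] N. A. Villa, J. Englsberger and P.-B. Wieber. Sensitivity of legged balance control to uncertainties and sampling period. arXiv:1907.01805, 2019.

[2] T. Koolen, T. de Boer, J. Rebula, A. Goswami and J. Pratt. Capturability-based analysis and control of legged locomotion, Part 1. *International Journal of Robotics Research*, 31, 2012.

[3] H. Chen, Z. Hong, S. Yang, P. M. Wensing and W. Zhang. Quadruped capturability and push recovery via a switched-systems characterization of dynamic balance. arXiv:2201.11928, 2022.

[4] J. Kim, J. Kim and S. Park. Hold before you step: the information requirement of in-place push recovery on force-sensorless humanoids. arXiv:2611.38538, 2026.

[5] Y. P. Leong and J. C. Doyle. Understanding robust control theory via stick balancing. arXiv:1606.03520, 2016.

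[6] D. P. Bertsekas and I. B. Rhodes. Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. *IEEE Transactions on Automatic Control*, 18, 1973.

[7] J. S. Shamma and K.-Y. Tu. Set-valued observers and optimal disturbance rejection. *IEEE Transactions on Automatic Control*, 44, 1999.

[8] J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis. State-space solutions to standard $H_2$ and $H_\infty$ control problems. *IEEE Transactions on Automatic Control*, 34, 1989.

[9] W. Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20, 1975.

[10] S. Boyd and J. Doyle. Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters*, 9:1–6, 1987.

[11] P. Dewilde and A.-J. van der Veen. *Time-Varying Systems and Computations*. Kluwer, 1998.

[12] B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.

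[13] B. L. Chalmers and G. Lewicki. A proof of the Grünbaum conjecture. *Studia Mathematica*, 200, 2010.
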